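\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Orthogonality of expected eigenpolynomials]{Orthogonality of expected eigenpolynomials of real symmetric random matrices: \\ Euler characteristic approach}
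\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected eigenpolynomials $\E[\det(xI_n-A_n)]$ of orthogonally invariant random matrices govern the expected Euler characteristic (EEC) approximation for the largest eigenvalue.
They are orthogonal polynomials for the Gaussian, Wishart, and multivariate beta weights, but not in general.
We study this property for weight measures with all moments and at least four support points, allowing atoms and assuming no smoothness.
It holds for six families: the three classical ones, and three discrete families on Askey--Wilson grids, one of which yields $q$-Racah polynomials.
Up to affine maps there is no other example, provided that polynomials are dense in $L^1$ of the measure or that its tails have monotone densities.
Without this proviso, the same six families are characterized by a factorization of the EEC, and also by the Forrester--Rains superposition identity holding for all matrix sizes.
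For the finite discrete family we obtain a Selberg-type product formula for the normalizing constant.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a finite positive measure on $\R$ with moments of all orders, and let $N+1\le\infty$ be the number of points in its support.
We assume throughout that $N\ge 3$.
For $n\le N+1$, let $A_n=O\diag(\lambda_1,\ldots,\lambda_n)O^\top$, where $O$ is Haar distributed on $O(n)$, and the eigenvalues $\lambda_1<\cdots<\lambda_n$ are independent of $O$ with distribution
\begin{equation}
\label{law}
 \frac{1}{Z_n}\,\Delta(\lambda)\prod_{i=1}^n \dd\mu(\lambda_i),
 \qquad \Delta(\lambda)=\prod_{1\le i<j\le n}(\lambda_j-\lambda_i).
\end{equation}
If $\mu$ has a density $w$, then $A_n$ is the real symmetric random matrix with density proportional to $\prod_i w(\lambda_i)$.
If $\mu$ is discrete, (\ref{law}) is the same model on a lattice.
Our subject is the sequence of expected eigenpolynomials
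\[
 P_n(x)=\E[\det(xI_n-A_n)],\qquad P_0=1.
\]

For Hermitian matrices, where $\Delta$ is replaced by $\Delta^2$, Heine's formula identifies these expectations as the orthogonal polynomials of $\mu$ (\cite{szego}).
The real symmetric case is different.
Kuriki \cite{kuriki} expressed $P_n$ through skew-orthogonal polynomials in order to evaluate the expected Euler characteristic (EEC) approximation of \cite{kuriki-takemura} to the tail of the largest eigenvalue.
He noted that the $P_n$ are Hermite, Laguerre, and Jacobi polynomials for the Gaussian, Wishart, and multivariate beta matrices (see also \cite{aomoto}).
He also showed that, for the Gaussian orthogonal ensemble (GOE) conditioned to be positive definite, they are not orthogonal under any weight.
This suggests the question treated here: for which $\mu$ are the $P_n$ orthogonal polynomials?

The closest earlier classification is that of Forrester and Rains \cite[Theorem 4.3]{forrester-rains}.
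They asked when every second point in the union of the spectra of independent $A_n$ and $A_{n+1}$ is distributed as a Hermitian ensemble.
For each fixed $n\ge2$, they answered this for weights that are differentiable on an interval and vanish outside it.
Solvable discrete orthogonal ensembles were constructed in \cite{borodin-strahov} and \cite{flsy}.
There, neighboring particles alternate between two sublattices, so the models are not of the form (\ref{law}).
For (\ref{law}) itself, Brent, Krattenthaler, and Warnaar \cite{bkw} evaluated $Z_n$ for several binomial weights and their $q$-analogues by character identities.
The $P_n$ are also an instance of the partial-skew-orthogonal polynomials of \cite{chhl}.

Our starting point is that differences of EECs form the system dual to the $P_n$.
It follows that orthogonality is equivalent to the Forrester--Rains property for all $n$, provided that polynomials are dense in $L^1(\mu)$ or that $\mu$ has monotone tail densities.
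We then classify all measures with the latter property, with no regularity assumption (Theorem \ref{thm:main}).
Among measures with a density, only the three classical weights occur.
Once atoms are allowed, exactly three further families appear.
Their masses are the terms of the $q$-Kummer sum, of Lebesgue's identity, and of Jacobi's triple product identity (\cite{gasper-rahman}).
The simplest member has masses $\binom Nk$ at $k=0,\ldots,N$, and its $P_n$ are the Hahn polynomials with weight $\binom Nk^2$.
To our knowledge, neither the orthogonality nor the superposition identity has been observed for these discrete families.

Section \ref{sec:dual} establishes the duality and the resulting criterion.
Section \ref{sec:class} presents the six families and the classification.
Section \ref{sec:examples} gives explicit formulas for the finite family, and describes the weaker orthogonality that survives for the conditioned GOE.
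The longer proofs are collected in Section \ref{sec:proofs}.
Appendix \ref{sec:tails} contains the estimate needed for monotone tails.

\section{Expected eigenpolynomials and expected Euler characteristics}
\label{sec:dual}

In this section, we turn the orthogonality of the $P_n$ into an identity between EECs.

\subsection{Biorthogonality}

Let $M_x\subset\mathbb{RP}^{n-1}$ be the set of lines whose unit vectors $h$ satisfy $h^\top A_nh\ge x$.
Since the eigenvalues are distinct, its Euler characteristic is
$\chi(M_x)=\sum_{k=1}^n(-1)^{n-k}\1_{\{\lambda_k\ge x\}}$ (\cite{kuriki-takemura}).
Let $\cE_n(x)$ be the average of the left and right limits of $\E[\chi(M_x)]$ at $x$; the averaging matters only at atoms of $\mu$.
With $\sgn 0=0$,
\[
 \cE_n=\frac{1-\Psi_n}{2},\qquad \Psi_n(x)=\E[\sgn\det(xI_n-A_n)],\qquad \cE_0=0.
\]

Write $\cP_n$ for the polynomials of degree at most $n$, and $\cP_n^0$ for those with $\mu$-integral zero.
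Put $Z_0=1$, $\gamma_n=Z_{n+1}/Z_n$, $p_n=P_n/\gamma_n$, and $p_{-1}=0$.
Let $m$ be the mean of $\mu/\mu(\R)$, and define
\[
 Us(x)=\frac12\int\sgn(t-x)s(t)\dd\mu(t),\qquad \psi(x)=x-m,\qquad Q=U\psi.
\]
If $s$ has integral zero, $Us(x)$ is its integral over $[x,\infty)$, an atom at $x$ being counted with half its mass.
Hence $Q>0$ at all atoms and in the interior of the convex hull of the support.
Also, $Q$ decays faster than any power of $|x|$.

For measures with a density, the next two lemmas restate the EEC formula and the skew products of the $P_n$ found in \cite{kuriki}.
A direct proof that allows atoms is given in Section \ref{subsec:pf-dual}.

\begin{lemma}
\label{lem:eec}
For $0\le n\le N$,
\[
 \int p_n\dd\mu=\1_{\{n\text{ even}\}},\qquad
 \cE_{n+1}=\tfrac12\1_{\{n\text{ even}\}}+Up_n.
\]
\end{lemma}

In particular, $\cE_2=Q/\gamma_1$, and
\[
 Q_n:=\cE_{n+2}-\cE_n=U(p_{n+1}-p_{n-1}),\qquad 0\le n\le N-1.
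\]

\begin{lemma}
\label{lem:dual}
For $0\le i\le N$ and $0\le n\le N-1$,
\[
 \int p_iQ_n\dd\mu=\tfrac12\delta_{in}.
\]
Consequently, $Q_0,\ldots,Q_n$ form a basis of $U\cP^0_{n+1}$ in $L^\infty(\mu)$.
\end{lemma}

\subsection{A criterion for orthogonality}

We compare three properties of $\mu$.
\begin{itemize}
\item[(O)] For $1\le n\le N$, $xP_n$ is a linear combination of $P_{n-1}$, $P_n$, and $P_{n+1}$.
\item[(E)] For $0\le n\le N-1$, $(\cE_{n+2}-\cE_n)/\cE_2$ agrees $\mu$-a.e.\ with an element of $\cP_n$.
\item[(S)] There is a positive measure $W$ such that the following holds for $1\le n\le N$.
If $y_1\le\cdots\le y_{2n+1}$ are the pooled eigenvalues of independent $A_n$ and $A_{n+1}$, then $(y_2,y_4,\ldots,y_{2n})$ has distribution proportional to $\Delta^2\prod\dd W$.
\end{itemize}
Property (O) is the three-term recurrence obeyed by every sequence of orthogonal polynomials; no sign condition is imposed on its coefficients.
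By Lemma \ref{lem:dual} and a dimension count, (E) is equivalent to
\begin{equation}
\label{span}
 U\cP^0_{n+1}=Q\,\cP_n\quad\text{in }L^\infty(\mu),\qquad 0\le n\le N-1.
\end{equation}

Property (O) gives information only on integrals against polynomials.
To deduce pointwise identities from it, we use either of the following assumptions.
\begin{itemize}
\item[(H1)] Polynomials are dense in $L^1(\mu)$.
\item[(H2)] For some $K$, $\mu$ has a monotone density on each of $(-\infty,-K)$ and $(K,\infty)$.
\end{itemize}
Assumption (H1) holds if $\mu$ is determined by its moments (\cite{akhiezer}), in particular if $\int e^{\varepsilon|x|}\dd\mu<\infty$ for some $\varepsilon>0$.
Assumption (H2) covers indeterminate weights such as the log-normal and stretched exponential ones.

\begin{proposition}
\label{prop:criterion}
Properties {\rm(E)} and {\rm(S)} are equivalent and imply {\rm(O)}.
Under {\rm(H1)} or {\rm(H2)}, {\rm(O)} implies {\rm(E)}.
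When {\rm(E)} holds, the $P_n$ are orthogonal with respect to $\dd W=Q\dd\mu$, this $W$ satisfies {\rm(S)}, and
\begin{equation}
\label{factor}
 \cE_{n+2}-\cE_n=\frac{\gamma_n}{2h_n}P_nQ\quad\mu\text{-a.e.},\qquad h_n=\int P_n^2Q\dd\mu.
\end{equation}
\end{proposition}

\section{Measures with orthogonal expected eigenpolynomials}
\label{sec:class}

\subsection{Six families}

For $c>0$, consider the recurrence
\begin{equation}
\label{rec}
 g_{j-1}+g_{j+1}=2cg_j,\qquad j\in\Z.
\end{equation}
Let $[j]$ and $T_j$ be its solutions with $[0]=0$, $[1]=1$ and $T_0=1$, $T_1=c$, and put $[j]!=[1][2]\cdots[j]$.
A sequence satisfying $x_{k+1}-x_k=g_{2k+1}$ for a solution $g$ of (\ref{rec}) is an Askey--Wilson grid.
It is trigonometric if $c<1$, linear or quadratic if $c=1$, and exponential if $c>1$.
We write $(a;q)_k=\prod_{i=0}^{k-1}(1-aq^i)$.

\begin{definition}
\label{def:types}
We define three types of measures $\sum_kw_k\delta_{x_k}$.

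\emph{Type K.} Let $N<\infty$, and let $g$ solve (\ref{rec}) with $g_0,\ldots,g_{2N}>0$. Set
\begin{equation}
\label{kummer}
 x_{k+1}-x_k=g_{2k+1},\qquad
 w_k=\frac{1}{[k]!\,[N-k]!\,g_kg_{k+1}\cdots g_{k+N}},\qquad 0\le k\le N.
\end{equation}

\emph{Type L.} For $0<q<1$ and $a<1$, set
\[
 x_k=q^{-k}+aq^k,\qquad w_k=\frac{(a;q)_k}{(q;q)_k}\,q^{k(k+1)/2},\qquad k\ge0.
\]

\emph{Type T.} For $0<q<1$ and $\theta\in\R$, set
\[
 x_k=q^{-k-\theta}-q^{k+\theta},\qquad w_k=q^{(k+\theta)^2},\qquad k\in\Z.
\]
\end{definition}

The masses (\ref{kummer}) are positive because $[k]g_k=x_k-x_0$; see (\ref{sum}) below.
Measures of types L and T have moments of all orders.
Table \ref{tab:six} lists these types together with the classical weights, for which $\alpha,\beta>-1$.
Its third column is computed in Section \ref{subsec:pf-suff}, and the last column names the corresponding polynomials (\cite{kls,askey-ismail,ismail-masson}).

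\renewcommand{\arraystretch}{1.3}
\begin{table}[h]
\caption{The six families}
\label{tab:six}
\begin{center}
\begin{small}
\begin{tabular}{llll}
\toprule
Family & $\mu$ & $W$, up to a factor & $P_n$ \\
\midrule
Gaussian & $e^{-x^2/2}$ & $e^{-x^2}$ & Hermite \\
Wishart & $x^{\frac{\alpha-1}{2}}e^{-x/2}$, $x>0$ & $x^\alpha e^{-x}$ & Laguerre \\
Beta & $x^{\frac{\alpha-1}{2}}(1-x)^{\frac{\beta-1}{2}}$, $0<x<1$ & $x^\alpha(1-x)^\beta$ & Jacobi \\
\midrule
K & $w_k$ & $g_{2k}w_k^2$ & $q$-Racah and limits \\
L & $w_k$ & $(q^{-k}-aq^k)w_k^2$ & $q^{-1}$-Al-Salam--Chihara \\
T & $w_k$ & $(q^{-k-\theta}+q^{k+\theta})w_k^2$ & $q^{-1}$-Hermite \\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

\subsection{Classification}

We add a fourth property.
\begin{itemize}
\item[(C)] Up to a positive factor and an invertible affine change of variable, $\mu$ belongs to one of the six families in Table \ref{tab:six}.
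\end{itemize}
The following lemmas are proved in Sections \ref{subsec:pf-suff} and \ref{subsec:pf-nec}.

\begin{lemma}
\label{lem:suff}
{\rm(C)} implies {\rm(E)}.
\end{lemma}

\begin{lemma}
\label{lem:nec}
{\rm(E)} implies {\rm(C)}.
\end{lemma}

Together with Proposition \ref{prop:criterion}, they give the main result.

\begin{theorem}
\label{thm:main}
Let $\mu$ be a finite positive measure on $\R$ with moments of all orders and at least four support points.
\begin{enumerate}
\item[(i)] Properties {\rm(E)}, {\rm(S)}, and {\rm(C)} are equivalent.
If they hold, the polynomials $\E[\det(xI_n-A_n)]$ are orthogonal with respect to $Q\dd\mu$.
\item[(ii)] Assume {\rm(H1)} or {\rm(H2)}.
Then these polynomials satisfy the three-term recurrence {\rm(O)} if and only if {\rm(C)} holds.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\dd\mu=w\dd x$ satisfy {\rm(H1)} or {\rm(H2)}.
The expected eigenpolynomials are orthogonal under some weight if and only if, up to a factor and an affine change of variable, $w$ agrees a.e.\ with a Gaussian, Wishart, or beta weight.
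\end{corollary}

\begin{remark}
(i) For an example that can be checked by hand, place masses $1,3,3,1$ at $-\frac32,-\frac12,\frac12,\frac32$.
Summing (\ref{law}) gives $P_1=x$, $P_2=x^2-\frac9{20}$, and $P_3=x^3-\frac54x$.
These are orthogonal for the masses $1,9,9,1$.

(ii) We do not know whether (O) implies (C) when both (H1) and (H2) fail.
\end{remark}

\section{Discrete ensembles and semi-classical weights}
\label{sec:examples}

\subsection{Ensembles of type K}

Take $2c=q^{1/2}+q^{-1/2}$ with $0<q<1$, and $g_j=(q^{-1/2}-q^{1/2})(q^{-j/2}-aq^{j/2})$ with $a<1$.
After a translation, (\ref{kummer}) becomes
\begin{equation}
\label{qform}
 x_k=q^{-k}+aq^k,\qquad
 w_k\propto\frac{(a;q)_k(q^{-N};q)_k}{(q;q)_k(aq^{N+1};q)_k}\,(-q^{N+1})^k.
\end{equation}
These masses are the terms of the terminating $q$-Kummer sum.
Type L is the limit $N\to\infty$.

\begin{theorem}
\label{thm:kummer}
{\rm(i)} For the measure {\rm(\ref{qform})} and $0\le n\le N$,
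\[
 P_n(x_k)\propto{}_4\phi_3\biggl(\begin{matrix}q^{-n},\ q^{n-2N-1},\ q^{-k},\ aq^k\\ q^{-N},\ q^{-N},\ a\end{matrix};q,q\biggr).
\]

{\rm(ii)} For every measure of type K, normalized as in {\rm(\ref{kummer})}, we have $Z_n=\gamma_0\cdots\gamma_{n-1}$ with
\begin{equation}
\label{product}
 \gamma_n=\frac{[2N-2n+1]!}{([N-n]!)^2}\prod_{i=0}^{N-n}\frac{1}{[n+2i+1]\,g_{n+2i}},\qquad 0\le n\le N.
\end{equation}
For $n=0$, the common factor $[2N+1]$ is to be canceled.
\end{theorem}

\begin{remark}
Take $c=1$.
The choice $g_j=1$ gives masses proportional to $\binom Nk$ at the points $k$.
The choice $g_j=j+2$ gives masses proportional to $i\binom{2N+2}{N+1+i}$ at the points $i^2$, $1\le i\le N+1$.
In these two cases, (\ref{product}) recovers the discrete Macdonald--Mehta sums of types A and B with exponent one in \cite{bkw}.
\end{remark}

\subsection{The conditioned GOE and quasi-orthogonality}

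When $w'/w$ is rational, orthogonal ensembles can be described through ordinary orthogonal polynomials (\cite{widom,afnvm}).
Quasi-orthogonality for a quartic weight is worked out in \cite{benassi}.
Lemma \ref{lem:dual} gives a statement of this kind together with its converse.

\begin{proposition}
Let $\dd\mu=w\dd x$ satisfy {\rm(H1)}, and let $r\ge0$ be an integer.
The following are equivalent.
\begin{enumerate}
\item[(a)] Some nonzero linear functional $\mathcal W$ satisfies $\mathcal W(x^jP_n)=0$ whenever $n>j+r$.
\item[(b)] There are $0\ne\sigma\in\cP_{r+2}$ and $s\in\cP_{r+1}$ with $(\sigma w)'=-sw$ as distributions on $\R$.
\end{enumerate}
Under {\rm(b)}, one can take $\mathcal W(f)=\int f\sigma w^2\dd x$.
\end{proposition}

\begin{proof}
Under (b), $s\ne0$, and $x^j\sigma w=U(x^js-jx^{j-1}\sigma)$ belongs to $U\cP^0_{j+r+1}$.
Lemma \ref{lem:dual} gives (a).

Under (a), Lemma \ref{lem:dual} provides $0\ne s\in\cP^0_{r+1}$ and $\tilde s\in\cP^0_{r+2}$ such that $\mathcal W(f)=\int f\,Us\dd\mu$ and $\mathcal W(xf)=\int f\,U\tilde s\dd\mu$.
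By (H1) and continuity, $U\tilde s=x\,Us$ on the support.
Both $Us$ and $U\tilde s$ are constant on a bounded complementary interval, so comparison of its two ends shows that they vanish there.
They also vanish on unbounded complementary intervals.
Thus $U\tilde s=x\,Us$ on $\R$.
Differentiation gives $Us=(xs-\tilde s)w$ a.e., which is (b) with $\sigma=xs-\tilde s$.
\end{proof}

The conditioned GOE has $w=e^{-x^2/2}\1_{\{x>0\}}$, and (b) holds with $\sigma=x$, $s=x^2-1$, and $r=1$.
So in the counterexample of \cite{kuriki}, each $P_n$ is a combination of two consecutive orthogonal polynomials for the weight $xe^{-x^2}\1_{\{x>0\}}$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:eec} and \ref{lem:dual} and Proposition \ref{prop:criterion}}
\label{subsec:pf-dual}

\begin{proof}[Proof of Lemmas \ref{lem:eec} and \ref{lem:dual}]
Let $0\le n\le N$, and let $f$ be measurable with polynomial growth.
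In the two integrals below, regard the variable of integration as one more eigenvalue, and split according to its rank $k$.
Ties contribute zero.
With $\lambda_1<\cdots<\lambda_{n+1}$ the eigenvalues of $A_{n+1}$, we obtain
\begin{align}
 \int fP_n\dd\mu&=\gamma_n\,\E\Biggl[\sum_{k=1}^{n+1}(-1)^{n+1-k}f(\lambda_k)\Biggr], \label{insert1}\\
 \int f\Psi_n\dd\mu&=\gamma_n\,\E\Biggl[\sum_{k=1}^{n+1}\frac{f(\lambda_k)}{\prod_{j\ne k}(\lambda_k-\lambda_j)}\Biggr]. \label{insert2}
\end{align}
Lemma \ref{lem:eec} is (\ref{insert1}) with $f=1$ and with $f(t)=(1+\sgn(t-x))/2$.

The sum in (\ref{insert2}) is a divided difference of order $n$.
Hence $\int p_i\Psi_n\dd\mu=0$ for $i<n$.
This also holds for $n=N+1<\infty$, since $\Psi_{N+1}$ vanishes on the support.
For $1\le n\le i\le N$, Lemma \ref{lem:eec} and the antisymmetry of $U$ give
\begin{align*}
 \int p_i\Psi_n\dd\mu
 &=\1_{\{n,i\text{ even}\}}+2\int p_{n-1}\,Up_i\dd\mu\\
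 &=\1_{\{n,i\text{ even}\}}+\int p_{n-1}\bigl(\1_{\{i\text{ odd}\}}-\Psi_{i+1}\bigr)\dd\mu
 =\1_{\{i-n\text{ even}\}}.
\end{align*}
For $n=0$, the same value is given by Lemma \ref{lem:eec}.
Since $Q_n=(\Psi_n-\Psi_{n+2})/2$, biorthogonality follows.
The last assertion holds because $p_{j+1}-p_{j-1}$, $0\le j\le n$, form a basis of $\cP^0_{n+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
Under (E), $x^jQ$ is a combination of $Q_0,\ldots,Q_j$ for $j\le N-1$.
Lemma \ref{lem:dual} then gives
\begin{equation}
\label{orth}
 \int x^jP_iQ\dd\mu=0,\qquad 0\le j<i\le N.
\end{equation}
If $N<\infty$, then $P_{N+1}$ vanishes on the support.
Thus the $P_n$ are the monic orthogonal polynomials of $Q\dd\mu$, and (O) holds.

Under (O), we again have (\ref{orth}).
The case $j=0$ is contained in Lemma \ref{lem:dual}, and the recurrence gives the step from $j$ to $j+1$.
By (\ref{orth}) and Lemma \ref{lem:dual},
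\begin{equation}
\label{weak}
 \int f\Bigl(Q_n-\frac{\gamma_n}{2h_n}P_nQ\Bigr)\dd\mu=0\quad\text{for every polynomial }f.
\end{equation}
The function in parentheses is bounded.
Under (H1) it vanishes a.e., which proves (E).
Under (H2), Lemma \ref{lem:tails} shows that (H1) holds.
If (E) is assumed instead, the function is a polynomial multiple of $Q$, and (\ref{weak}) gives (\ref{factor}) directly.

For (S), we follow \cite{forrester-rains}, using the quantile function $X$ of the normalized measure $\mu$ to resolve ties.
The law (\ref{law}) is the image under $X$ of ordered points $u_i\in(0,1)$ with density proportional to $\Delta(X(u))$.
We use the polynomial identity \cite[Lemma 4.1]{forrester-rains}
\[
 \sum_{I\subset\{1,\ldots,2n+1\},\,|I|=n}\Delta(y_I)\Delta(y_{I^c})
 =2^n\Delta(y_1,y_3,\ldots,y_{2n+1})\,\Delta(y_2,y_4,\ldots,y_{2n}).
\]
It shows that the pooled points $u_1<\cdots<u_{2n+1}$ have density proportional to the right-hand side at $y_i=X(u_i)$.

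Write the first factor as a determinant in $1,s_1,\ldots,s_n$, where $s_j\in\cP^0_j$ is monic of degree $j$.
Integrating out the odd points and adding rows gives $\det\bigl(\int_{u_{2i}}^1s_j(X(u))\dd u\bigr)_{i,j=1}^n$.
For uniform $v$, the conditional mean of $\int_v^1s_j(X(u))\dd u$ given $X(v)=x$ is $Us_j(x)$.
The second factor excludes ties among the even points $x_i=y_{2i}$.
Their law is therefore proportional to
\[
 \Delta(x)\det\bigl(Us_j(x_i)\bigr)_{i,j=1}^n\prod_{i=1}^n\dd\mu(x_i).
\]
The case $n=1$ forces $\dd W\propto Q\dd\mu$.
So (S) says that $\det(Us_j(x_i))$ is a.e.\ a nonzero constant multiple of $\det(x_i^{j-1}Q(x_i))$ for $1\le n\le N$.
Two nonzero decomposable alternating tensors are proportional exactly when their factors span the same space.
Hence (S) is equivalent to (\ref{span}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:suff}}
\label{subsec:pf-suff}

Every solution of (\ref{rec}) satisfies
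\begin{equation}
\label{identities}
\begin{gathered}
 g_{i+j}=[j]g_{i+1}-[j-1]g_i,\qquad g_{i+j}+g_{i-j}=2T_jg_i,\\
 [j+k]g_i=[j]g_{i+k}+[k]g_{i-j}.
\end{gathered}
\end{equation}
Indeed, both sides solve (\ref{rec}) in $j$ (and in $k$ for the last identity), and they agree for $j,k\in\{0,1\}$.
Telescoping the first identity gives
\begin{equation}
\label{sum}
 g_{i+1}+g_{i+3}+\cdots+g_{i+2k-1}=[k]g_{i+k},\qquad x_k-x_j=[k-j]g_{k+j}.
\end{equation}
The increment of $[k]g_{N+k}-[N-k]g_k$ from $k$ to $k+1$ is $g_{2k+1+N}+g_{2k+1-N}=2T_Ng_{2k+1}$.
Hence
\begin{equation}
\label{affine}
 [k]g_{N+k}-[N-k]g_k=2T_Nx_k+\mathrm{const}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
Condition (\ref{span}) is invariant under scaling of $\mu$ and under affine maps.
For the three densities, $(\sigma w)'=-\psi w$, where $\sigma$ is a positive multiple of $1$, $x$, or $x(1-x)$, and $\sigma w$ vanishes at the ends.
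So $U(\psi p-\sigma p')=p\sigma w=pQ$.
The map $p\mapsto\psi p-\sigma p'$ from $\cP_n$ to $\cP^0_{n+1}$ is therefore injective, hence bijective, and (\ref{span}) follows.

For the discrete types, define $a_k^\pm$ and $\tau>0$ by Table \ref{tab:data}.
For type K, $T_N>0$ because $2T_Ng_N=g_0+g_{2N}$.

\begin{table}[h]
\caption{Data for the discrete types}
\label{tab:data}
\begin{center}
\begin{small}
\begin{tabular}{ccccc}
\toprule
Type & $a_k^+$ & $a_k^-$ & $\tau$ & $a_k^+a_k^-$ \\
\midrule
K & $[N-k]g_k/(2T_N)$ & $[k]g_{N+k}/(2T_N)$ & $2T_N/[N-1]$ & $(x_k-x_0)(x_N-x_k)/(4T_N^2)$ \\
L & $1-aq^k$ & $q^{-k}-1$ & $q^{-1}-1$ & $x_k-x_0$ \\
T & $q^{k+\theta}$ & $q^{-k-\theta}$ & $q^{-1}-1$ & $1$ \\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

By (\ref{identities})--(\ref{affine}) for type K, and directly for the others,
\[
 \rho_k:=w_ka_k^+=w_{k+1}a_{k+1}^-,\qquad
 x_{k+1}-x_k=\tau(a_k^-+a_{k+1}^+),\qquad
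 a_k^--a_k^+=x_k-m'
\]
for a constant $m'$.
We have $\rho_{-1}=0$ for types K and L, and $\rho_N=0$ for type K.
At an infinite end, $\rho_k$ decays faster than any exponential.

Put $\eta_k=x_k+\tau a_k^-$, so that $\eta_{k-1}=x_k-\tau a_k^+$.
Then $z=\eta_k-x_k$ and $z=\eta_{k-1}-x_k$ are the roots of
\[
 z^2=\tau(x_k-m')z+\tau^2a_k^+a_k^-,
\]
and $a_k^+a_k^-$ is a polynomial of degree at most two in $x_k$.
For $R\in\cP_n$, reduction by this equation gives $R(x_k+z)=R_0(x_k)+R_1(x_k)z$ at both roots, where $R_0\in\cP_n$ and $R_1\in\cP_{n-1}$ do not depend on $k$.
Therefore
\begin{equation}
\label{pair}
\begin{aligned}
 a_k^-R(\eta_{k-1})+a_k^+R(\eta_k)&=(a_k^-+a_k^+)R_0(x_k),\\
 a_k^-R(\eta_{k-1})-a_k^+R(\eta_k)&=(x_k-m')R_0(x_k)-2\tau a_k^+a_k^-R_1(x_k)=:s(x_k),
\end{aligned}
\end{equation}
with $s\in\cP_{n+1}$.

The terms $w_ks(x_k)=\rho_{k-1}R(\eta_{k-1})-\rho_kR(\eta_k)$ telescope.
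So $s\in\cP^0_{n+1}$, and
\[
 Us(x_k)=\tfrac12\bigl\{\rho_{k-1}R(\eta_{k-1})+\rho_kR(\eta_k)\bigr\}
 =\tfrac12w_k(a_k^-+a_k^+)R_0(x_k).
\]
Taking $R=1$ gives $m'=m$ and $Q(x_k)=w_k(a_k^-+a_k^+)/2$.
Thus $Us=R_0Q$ on the support.
If $s=0$, then $R(\eta_k)=0$ for each of the $N$ gaps $(x_k,x_{k+1})$, and these $\eta_k$ are strictly increasing.
Hence, for $n\le N-1$, the map $R\mapsto s$ is a bijection from $\cP_n$ onto $\cP^0_{n+1}$.
This proves (E).

The masses of $W=Q\mu$ are $W_k=w_k^2(a_k^-+a_k^+)/2$, as listed in Table \ref{tab:six}.
For type K, (\ref{identities}) gives
\begin{equation}
\label{Wk}
 W_k=\frac{[N]}{4T_N}\,g_{2k}w_k^2.
\end{equation}
\end{proof}

\subsection{Proof of Lemma \ref{lem:nec}}
\label{subsec:pf-nec}

Assume (\ref{span}).
For $p\in\cP_{N-1}$ (any polynomial if $N=\infty$), define $Sp\in\cP^0_N$ by $U(Sp)=pQ$.
The linear map $S$ raises degrees by exactly one, and $S1=\psi$.
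Let $\omega_j\ne0$ be the leading coefficient of $S(x^j)$, and put
\[
 Bp=\psi p-Sp,\qquad \sigma=B(x).
\]
We will show that $B/\sigma$ is either differentiation, or an operator for which a trapezoidal rule is exact on every gap of the support.
In the latter case, the gaps lie on a conic.
The passage from a difference operator to a conic, and then to an Askey--Wilson grid, is modeled on \cite{magnus}.

\begin{proof}[Proof of Lemma \ref{lem:nec}]
(I) \emph{Local relations.}
The identity $U(Sp)=pQ$ holds at all atoms and on a dense subset of the support.
Both sides are continuous at points that are not atoms, so it holds on the whole support.
In the integrals below, atoms at the limits of integration carry half their mass.
For support points $x<y$,
\begin{align}
 (p(y)-p(x))Q(y)&=\int_x^y\{p(x)\psi(t)-Sp(t)\}\dd\mu(t), \label{two}\\
 \int_x^\infty Bp\dd\mu&=\int_x^\infty(p(t)-p(x))\psi(t)\dd\mu(t). \label{one}
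\end{align}
Equation (\ref{one}) also holds with $\int_{-\infty}^x$ on both sides.

Let $x_*\in\R$ be an accumulation point of the support.
Divide (\ref{two}) by $\int_x^y\dd\mu$, and let $x,y\to x_*$ along pairs for which this mass is positive.
The right-hand side tends to $Bp(x_*)$.
Comparing with the case $p(t)=t$ gives
\begin{equation}
\label{acc}
 Bp(x_*)=\sigma(x_*)p'(x_*).
\end{equation}

Next let $(x,y)$ be a gap, that is, a bounded component of the complement of the support.
Let $\rho>0$ be the constant value of $Q$ inside it.
Since $\rho=Q(y)+\mu\{y\}\psi(y)/2$, (\ref{two}) becomes
\begin{equation}
\label{gap}
 2\rho\,(p(y)-p(x))=\mu\{x\}Bp(x)+\mu\{y\}Bp(y).
\end{equation}

\smallskip
(II) \emph{The ends of the support.}
Let $e_-$ and $e_+$ be the infimum and supremum of the support.
If $e_+<\infty$, then $Bp(e_+)=0$.
To see this, take $x=e_+$ in (\ref{one}) if $e_+$ is an atom; otherwise divide by $\int_x^\infty\dd\mu$ and let $x\uparrow e_+$.

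Suppose that $e_+=\infty$, and let $j\ge1$.
For $p=x^j$, the right-hand side of (\ref{one}) is positive for large $x$, so $B(x^j)$ has a positive leading coefficient.
We claim that $\deg B(x^j)\le j$.
Suppose not, so that $\omega_j<1$.
For a large support point $x$, let $Y$ have law $\psi\dd\mu/Q(x)$ on $[x,\infty)$, with the half-mass convention.
For each $i$, we have $\E[(St^i)(Y)/\psi(Y)]=x^i$.
Hence $\omega_i>0$ and $\E[(Y/x)^i]\to1/\omega_i$ as $x\to\infty$.
So the nonnegative variable $(Y/x)^j-1$ has mean bounded away from zero and bounded second moment.
By the Paley--Zygmund inequality, there is $\delta>0$ such that $Y\ge(1+\delta)x$ with probability at least $2\delta$, for all large $x$.
The first support point $x'\ge(1+\delta)x$ then satisfies $Q(x')\ge\delta Q(x)$.
Iterating contradicts the fact that $Q$ decays faster than any power.
This proves the claim.

The corresponding statements at $e_-$ follow by reflection.
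If both ends are infinite, the version of (\ref{one}) on $(-\infty,x]$ shows that $B(x^j)$ has sign $(-1)^{j+1}$ near $-\infty$.
Its degree then has the parity of $j+1$, and so is at most $j-1$.

Let $\sigma_0$ be the product of those factors among $x-e_-$ and $e_+-x$ whose endpoint is finite.
In every case, $Bp$ is $\sigma_0$ times a polynomial of degree less than $\deg p$.
Since $\int\sigma\dd\mu=\int\psi^2\dd\mu>0$, $\sigma$ is a positive multiple of $\sigma_0$.
Thus
\begin{equation}
\label{lower}
 Bp=\sigma\,Dp,\qquad \deg Dp<\deg p,\qquad D(x)=1.
\end{equation}

\smallskip
(III) \emph{Infinitely many accumulation points.}
In this case, (\ref{acc}) gives $Sp=\psi p-\sigma p'$ for all $p$.
The equations $\int Sp\dd\mu=0$ determine all moments from the total mass.
They are also satisfied by the density $w$ on $(e_-,e_+)$ that solves $(\sigma w)'=-\psi w$.
As $e_-<m<e_+$, this $w$ is an affine image of a normal, gamma, or beta density.
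These laws are determined by their moments, so (C) holds.

\smallskip
(IV) \emph{The conic.}
From now on, suppose that there are only finitely many accumulation points.
Call an isolated support point other than $e_\pm$ an inner atom.
There are $N\ge3$ gaps, and at least two inner atoms.
By (\ref{gap}) with $p(t)=t$, each gap $(x,y)$ has a point $\eta\in[x,y]$ such that
\begin{equation}
\label{eta}
 2\rho(\eta-x)=\mu\{x\}\sigma(x),\qquad 2\rho(y-\eta)=\mu\{y\}\sigma(y).
\end{equation}
By (\ref{lower}), relation (\ref{gap}) becomes the trapezoidal rule
\[
 p(y)-p(x)=(\eta-x)Dp(x)+(y-\eta)Dp(y).
\]
Put $u=x+y$ and $v=xy$.
With $D(t^2)=d_1t+d_0$, the rule gives
\[
 u=d_1(u-\eta)+d_0.
\]
Distinct gaps have distinct $u$.
Also, $\eta$ is not constant, since two of the gaps have disjoint closures.
So $d_1\ne0,1$, and $u=u(\eta)$ is a nonconstant affine function.

If $N\ge4$, write $D(t^3)=f_2t^2+f_1t+f_0$.
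The rule gives
\[
 u^2-v=f_2(u^2-v-\eta u)+f_1(u-\eta)+f_0.
\]
If $f_2=1$, this would be an equation of exact degree two in $\eta$ with at least four roots.
So $f_2\ne1$, and $v=v(\eta)$ is a polynomial of degree at most two.
If $N=3$, the same conclusion holds by interpolation.
In both cases, the ends of every gap are the roots $t$ of
\[
 \Phi(t,\eta)=t^2-u(\eta)t+v(\eta).
\]

Let $x$ be an inner atom.
Mark its two neighbors, and the quantities belonging to its two gaps, by the subscripts $\pm$.
By (\ref{eta}), $\eta_-<x<\eta_+$, and both $\eta_\pm$ are roots of $\Phi(x,\cdot)$.
If $v$ had degree less than two, the coefficient of $\eta$ in $\Phi(x,\eta)$ would vanish at two different inner atoms.
This is impossible because $u$ is nonconstant.
Hence $\eta_-+\eta_+$ is an affine function of $x$, and
\begin{equation}
\label{grid}
 x_-+2x+x_+=u(\eta_-)+u(\eta_+)=C_1x+C_0,
\end{equation}
with constants independent of the inner atom.
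From (\ref{eta}) and the definition of $Q$, we also have
\begin{equation}
\label{ratio}
 \frac{\rho_+}{\mu\{x\}}=\frac{\sigma(x)}{2(\eta_+-x)},\qquad
 \frac{\rho_-}{\mu\{x\}}=\frac{\sigma(x)}{2(x-\eta_-)},\qquad
 \frac{\rho_--\rho_+}{\mu\{x\}}=\psi(x).
\end{equation}

\smallskip
(V) \emph{There is no accumulation point.}
If $x_*$ were one, a monotone sequence of consecutive inner atoms $x_k$ would tend to it.
By (\ref{grid}), $x_k-x_*$ solves a homogeneous second-order recurrence whose characteristic roots have product one.
Since it tends to zero, it is geometric.
The corresponding $\eta_\pm$ are affine in $x_k+x_{k\pm1}$ and tend to $x_*$.
So $\eta_\pm-x_k$ are fixed multiples of $x_k-x_*$.
Then (\ref{ratio}) gives $(x-x_*)\psi(x)=C\sigma(x)$ at infinitely many points, hence identically.
At $x=m$ this forces $C=0$, a contradiction.

After a reflection if necessary, the support is an increasing sequence $x_k$ indexed by $\{0,\ldots,N\}$, $\{0,1,\ldots\}$, or $\Z$, and it is unbounded at each infinite end.
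Put $g_{2k+1}=x_{k+1}-x_k$.
Differencing (\ref{grid}) gives $g_{2k-1}+2g_{2k+1}+g_{2k+3}=C_1g_{2k+1}$, so $C_1=4c^2$ for some $c>0$.
With $g_{2k}=(g_{2k-1}+g_{2k+1})/(2c)$, we obtain positive numbers satisfying (\ref{rec}).
Extend them to a solution on $\Z$.
Write $w_k=\mu\{x_k\}$, and let $\rho_k,\eta_k$ belong to the gap $(x_k,x_{k+1})$.

If $x_0=e_-$, then $\eta_0=x_0$ by (\ref{eta}).
Since $\eta$ is affine in $u$, we have $\eta_k-\eta_{k-1}=\kappa g_{2k}$ for a constant $\kappa$.
By (\ref{sum}),
\begin{equation}
\label{left}
 \eta_k-x_k=[k](\kappa g_{k+1}-g_k),\qquad
 x_k-\eta_{k-1}=g_k([k]-\kappa[k-1]).
\end{equation}

\smallskip
(VI) \emph{Finite support.}
Here $\eta_{N-1}=x_N$, so $\kappa=[N]/[N-1]$.
By (\ref{identities}), the two quantities in (\ref{left}) are $[k]g_{N+k}/[N-1]$ and $[N-k]g_k/[N-1]$.
By (\ref{sum}), $\sigma(x_k)$ is a constant multiple of their product.
Hence (\ref{ratio}) gives, for some $C>0$ and $0<k<N$,
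\begin{equation}
\label{finite}
 \rho_k/w_k=C[N-k]g_k,\qquad \rho_{k-1}/w_k=C[k]g_{N+k}.
\end{equation}
Thus $\psi(x_k)=C([k]g_{N+k}-[N-k]g_k)$ at two or more points.
By (\ref{affine}), this holds for $k=0$ and $k=N$ as well.
Since $\rho_0/w_0=-\psi(x_0)$ and $\rho_{N-1}/w_N=\psi(x_N)$, (\ref{finite}) extends to both ends.
It follows that $g_0,g_{2N}>0$ and
\[
 \frac{w_{k+1}}{w_k}=\frac{[N-k]g_k}{[k+1]g_{N+k+1}},\qquad 0\le k<N.
\]
This is type K.

\smallskip
(VII) \emph{One infinite end.}
Now $\sigma(x_k)=2C[k]g_k$ for some $C>0$.
For $k\ge1$, (\ref{ratio}) and (\ref{left}) give
\[
 \frac{\rho_k}{w_k}=\frac{Cg_k}{\kappa g_{k+1}-g_k},\qquad
 \frac{\rho_{k-1}}{w_k}=\frac{C[k]}{[k]-\kappa[k-1]}.
\]
Since $g_j>0$ for all $j\ge1$, we have $c\ge1$.
The second ratio exceeds $\psi(x_k)$, which tends to infinity, so $\kappa=\lim_{k\to\infty}[k]/[k-1]$.

If $c=1$, then $\kappa=1$ and $g_k$ is affine in $k$.
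Both ratios are then $Ck$ plus a constant, which is impossible because their difference is $\psi(x_k)$.
So $2c=q^{1/2}+q^{-1/2}$ with $0<q<1$, and $\kappa=q^{-1/2}$.
After an affine map, $x_k=q^{-k}+aq^k$.
The ratios become $C'(1-aq^k)$ and $C'(q^{-k}-1)$.
Their difference shows that $C'=1$ and $m=2$.
Finally, $\rho_0/w_0=m-x_0=1-a$.
So $a<1$, and $w_{k+1}/w_k=(1-aq^k)/(q^{-k-1}-1)$ for all $k\ge0$.
This is type L.

\smallskip
(VIII) \emph{Two infinite ends.}
Now $\sigma$ is constant, and again $c\ge1$.
By (\ref{ratio}), $x_k-\eta_{k-1}$ is positive and tends to zero as $k\to\infty$.
If $c=1$, positivity on $\Z$ makes $g$ constant.
Then $x_k-\eta_{k-1}$ is affine in $k$, which is impossible.
So $c>1$.
Since the support is unbounded in both directions, an affine map gives $x_k=q^{-k-\theta}-q^{k+\theta}$.
The point $\eta_{k-1}$ is an affine function of
\[
 x_{k-1}+x_k=(1+q)(q^{-k-\theta}-q^{k+\theta-1}).
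\]
The limit above forces $\eta_{k-1}=q^{-k-\theta}-q^{k+\theta-1}$.
By (\ref{ratio}), $\rho_k/w_k=Cq^{k+\theta}$ and $\rho_{k-1}/w_k=Cq^{-k-\theta}$.
Hence $w_{k+1}/w_k=q^{2(k+\theta)+1}$.
This is type T, and the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:kummer}}

\begin{proof}
For (\ref{qform}), formula (\ref{Wk}) gives
\[
 W_k\propto(1-aq^{2k})\biggl(\frac{(a;q)_k(q^{-N};q)_k}{(q;q)_k(aq^{N+1};q)_k}\biggr)^2q^{(2N+1)k}.
\]
This is the $q$-Racah weight of \cite[Section 14.2]{kls} with parameters
$(\alpha,\beta,\gamma,\delta)=(q^{-N-1},q^{-N-1},a/q,1)$, which proves (i).
In our notation, the monic recurrence given there states that
\begin{equation}
\label{racah}
 \frac{h_n}{h_{n-1}}=\frac{[n][2N+2-n][j]^4\,g_{n-1}g_{2N+1-n}}{[2j-1][2j]^2[2j+1]},\qquad j=N+1-n,\quad 1\le n\le N.
\end{equation}

Both sides of (\ref{product}) are rational in $(c,g_0,g_1)$ and homogeneous of degree $n-N-1$ in $g$.
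Up to scaling, the measures (\ref{qform}) fill an open set of parameters, so it suffices to treat them.
By (\ref{factor}), $p_{n+1}-p_{n-1}=\gamma_nSP_n/(2h_n)$.
Comparing leading coefficients gives
\begin{equation}
\label{gg}
 \gamma_n\gamma_{n+1}=2h_n/\omega_n,\qquad 0\le n\le N-1.
\end{equation}

To find $\omega_n$, take $R=x^n$ in (\ref{pair}), so that $s=SR_0$.
Those identities hold for all integers $k$.
As $k\to\infty$, we have $a_k^+/a_k^-\to-q^N$ and $\eta_k/\eta_{k-1}\to q^{-1}$, and $\eta_k/x_k$ has a nonzero limit.
Hence $\deg R_0=n$, and
\[
 \omega_n=\lim_{k\to\infty}\frac{s(x_k)}{\psi(x_k)R_0(x_k)}
 =\frac{(1+q^{N-n})(1-q^N)}{(1-q^{N-n})(1+q^N)}
 =\frac{T_{N-n}[N]}{[N-n]T_N}.
\]

Let $\Pi(x)=\prod_{k=0}^N(x-x_k)$.
By (\ref{sum}), $w_k|\Pi'(x_k)|=1/g_{2k}$.
Summing over the single unoccupied point gives
\[
 1/\gamma_N=Z_N/Z_{N+1}=\sum_{k=0}^Ng_{2k}=[N+1]g_N.
\]
Lagrange interpolation and orthogonality give $W_kP_N(x_k)=h_N/\Pi'(x_k)$.
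Therefore
\[
 \frac1{h_N}=\sum_{k=0}^N\frac{1}{W_k\Pi'(x_k)^2}=\frac{4T_N}{[N]\gamma_N}.
\]
Now (\ref{racah}) and (\ref{gg}) yield $\gamma_{N-1}=[2][3]/([N][N+2]g_{N-1}g_{N+1})$.
This proves (\ref{product}) for $n=N$ and $n=N-1$.
For $1\le n\le N-1$, using $[2j]=2T_j[j]$, we get
\[
 \frac{\gamma_{n+1}}{\gamma_{n-1}}=\frac{h_n\,\omega_{n-1}}{h_{n-1}\,\omega_n}
 =\frac{[n][2N+2-n][j]^2[j-1]^2\,g_{n-1}g_{2N+1-n}}{[2j-2][2j-1][2j][2j+1]}.
\]
The right-hand side of (\ref{product}) has the same ratio, and downward induction finishes the proof.
\end{proof}

\appendix

\section{Weights with monotone tails}
\label{sec:tails}

\begin{lemma}
\label{lem:tails}
If {\rm(O)} and {\rm(H2)} hold, then $\int e^{\varepsilon|x|}\dd\mu<\infty$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
We may assume that the support is unbounded, $m=0$, and $K\ge1$.
Equation (\ref{weak}) was derived from (O) alone.
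Its case $n=1$ provides $s=\omega x^2+\cdots\in\cP^0_2$ such that $Us-xQ$ annihilates all polynomials.

Let $w$ be the tail density.
For $y>K$, put $F(y)=\int_y^\infty w$ and $G(y)=\int_y^\infty Q$, and define them by reflection for $y<-K$.
For $y>K$,
\[
 Q'=-yw,\qquad Q=yF+\int_y^\infty F,\qquad \int_y^\infty t^2w\dd t=G+yQ.
\]
Hence $\sgn(y)(Us-yQ)=\omega G+(\omega-1)|y|Q+O(Q)$ for $|y|>K$.
With all integrals taken over $|y|>K$, set
\[
 I_L=\int|y|^LGw\dd y,\qquad J_L=\int|y|^LQw\dd y,\qquad V_L=\int|y|^{L-1}Q^2\dd y.
\]
Since the support is unbounded, $J_{L+1}/J_L$ increases to infinity, and $K^L=O(\min(J_L,V_L))$.
Testing $Us-yQ$ against $y^L$ gives
\begin{equation}
\label{test}
 \omega I_L=(1-\omega)J_{L+1}+O(J_L),\qquad L\text{ odd}.
\end{equation}

We use Hardy's inequality
\[
 \int_K^\infty y^{r-1}\Bigl(\int_y^\infty f\Bigr)^2\dd y\le\frac4{r^2}\int_K^\infty y^{r+1}f^2\dd y,\qquad r>0,\quad f\ge0,
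\]
and its reflection.
Integration by parts gives
\[
 J_{L+1}=\frac L2V_L+O(K^L),\qquad
 I_L=(L-1)\int|y|^{L-2}GQ\dd y-V_L+O(K^L).
\]
By the Hardy and Cauchy--Schwarz inequalities, the last integral is at most $2V_L/(L-2)$.
So $I_L=O(V_L)=O(J_{L+1}/L)$.
Dividing (\ref{test}) by $J_{L+1}$ shows that $\omega=1$, and then $I_L=O(J_L)$ for odd $L$.

Monotonicity gives $F(t)\ge F(y)-(t-y)w(y)$ for $t\ge y>K$.
Hence $w(y)\int_y^\infty F\ge F(y)^2/2$, and so $Gw\ge|y|F^2/2$ on both tails.
Another application of Hardy's inequality yields
\[
 V_L\le\Bigl(1+\frac2L\Bigr)^2\int|y|^{L+1}F^2\dd y=O(I_L).
\]
Thus $J_{L+1}/J_L=O(L)$ for odd $L$, and for all $L$ because the ratio is increasing.
It follows that $\int|y|^{L+1}F^2\dd y\le V_L\le C^LL!$ for some $C$ and all large $L$.
So $F^2$ has an exponential moment.
Being monotone on each tail, $F$ decays exponentially.
\end{proof}

\end{document}
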